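# Offline RL with Options from Option-Level Data: Minimax Sample Complexity up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Options let an agent in reinforcement learning (RL) make few decisions over a long horizon. Hu and Leung showed that $\tilde O(CH^3Z^*\overline Z^*/\epsilon^2)$ option-level episodes suffice to learn an $\epsilon$-optimal hierarchical policy offline. Here $H$ is the horizon and $C$ the concentrability. The optimal policy selects $Z^*$ options on average, at $\overline Z^*$ possible timestep-state pairs. We determine the minimax sample complexity of this problem up to universal constants. Consider at most $O$ options, $\overline Z^*\le z$, an unrestricted finite state space, and a fixed unknown behavior policy. For $C,O,z\ge2$, $H\ge6$, $\epsilon\le H/1600$ and failure probability $1/32$, the number of episodes needed is
$$\Theta\Big(\frac{CH^2z}{\epsilon^2}\log\min\{O,C\}+\frac{CHz}{\epsilon}\log\min\{O,H,z\}\Big).$$
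If also $\epsilon\le1$, we obtain the optimal dependence on the failure probability and show that adaptive data collection with the same coverage costs only a constant factor. A polynomial-time algorithm attains these rates when $O\ge C$ and either $\min\{O,z\}\ge H$ or $\epsilon\le1$. In the other regimes we use exhaustive search. For action-level data, we show that the leading term instead carries a necessary factor $\log O$.

## KEYWORDS

learning with options; offline reinforcement learning; minimax sample complexity; adaptively collected data

## 1 INTRODUCTION

Decisions over long horizons are easier to organize when an agent can commit to a behavior for many steps. The *options* framework [19] formalizes this idea. An option is a policy with a stopping rule, and a hierarchical policy chooses a new option whenever the current one stops. For agents that explore online, Brunskill and Li [1], Fruit and Lazaric [5], and Fruit, Pirotta, Lazaric, and Brunskill [6] quantify when options reduce the cost of learning.

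In the *offline* setting, the agent has only a logged dataset. With primitive actions, pessimism makes it enough for the data to cover one optimal policy [9, 18, 20]. Li, Shi, Chen, Chi, and Wei [12] show that the optimal number of independent episodes for $S$ states is $CH^3S/\epsilon^2$ up to logarithms, even with a clipped version of $C$. Madhow, Qiao, Yin, and Wang [15] allow adaptively collected episodes, but their minimax learning guarantee requires uniform coverage. Hu and Leung [7, 8] initiated the offline theory of options, with the PEVIO algorithm and a lower bound. They study a dataset $\mathcal D_1$ of option-level transitions and a dataset $\mathcal D_2$ of action-level transitions. For $K$ independent episodes of $\mathcal D_1$, their suboptimality bound is $\tilde O(\sqrt{CH^3Z^*\overline Z^*/K})$. We compare with their bounds as stated in [7].

In this paper, we find the minimax sample complexity for $\mathcal D_1$ up to universal constants, for $C\ge2$, constant confidence and the parameter ranges given in the abstract. The new upper bound saves a factor $HZ^*$ in episodes, and the logarithms that remain are necessary. It does not involve the number of states and stays bounded as the number of options grows. The rate also has a second term, of order $1/\epsilon$, which can dominate at moderate accuracy. It arises because long episodes can test many unreliable options, some of which look flawless in the data. Our upper bounds extend to adaptive collection under an averaged coverage condition, with one logarithm changed in the second term. For $\mathcal D_2$, we determine the leading term up to constants and find that it grows with $\log O$ even when the concentrability is constant.

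Our algorithms assemble artificial episodes from logged transitions, an idea due to Fonteneau, Murphy, Wehenkel, and Ernst [4] and, in the queue form used here, Mandel, Liu, Brunskill, and Popović [16]. Uniform bounds over simulated policies appear in [10], and linear programs over weighted samples in [17, 21]. The analysis borrows the tape model [11, 15], a monotonicity argument in the style of Diaconis and Fulton [3], a lookback supermartingale [2], the Lovász extension [14], and the idea of sample compression [13]. Our first hard instance is a standard contextual-bandit construction, as in [18].

## 2 PRELIMINARIES

We use the model of [7]: a finite episodic MDP with horizon $H$, rewards in $[0,1]$, initial state $s_1$, and a finite set $\mathcal O$ of Markov options. A hierarchical policy $\mu$ selects an option at the first timestep and after every termination, as a possibly random function of the timestep and state.

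We call $x=(h,s)$ a *point* and $y=(x,o)$ a *cell*. Let $x_0=(1,s_1)$, and let $\bot$ denote the end of the episode. Selecting $o$ at $x$ yields a cumulative reward $u$ and a next point $x'$, possibly $\bot$. Their joint law is $P_y$, and we write $P_yv=\mathbb E[v(x')]$.

Let $V^\mu(x)$ be the expected remaining reward when $\mu$ is about to select an option at $x$, with $V^\mu(\bot)=0$. Fix a deterministic optimal policy $\mu^*$ with value $V^*$. The suboptimality of $\hat\mu$ is
$$\mathrm{SubOpt}(\hat\mu)=V^*(x_0)-V^{\hat\mu}(x_0).$$
Let $\theta^*(y)$ be the probability that $\mu^*$ selects cell $y$ during an episode, and let $\mathcal Y^*$ be its support. Then $Z^*=\sum_y\theta^*(y)$ and $\overline Z^*=|\mathcal Y^*|$.

The dataset $\mathcal D_1$ lists the *records* $(x_i,o_i,u_i,x_i')$ of $K$ episodes in chronological order, with $y_i=(x_i,o_i)$. There are at most $KH$ records. The *collector* may know the MDP, and may choose each option using all earlier records and private randomness. Let $\theta^k(y)$ be the probability, given the earlier episodes, that episode $k$ selects $y$. The collector is *$C$-covering* if, almost surely,
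$$\frac1K\sum_{k=1}^K\theta^k(y)\ge\frac{\theta^*(y)}C\qquad\text{for all }y.\tag{1}$$
For a fixed hierarchical behavior policy, (1) is the condition $C_1^{\rm option}\le C$ of [7]. The learner is not told the collector.

Throughout, $z\ge\overline Z^*$ and $O\ge\max\{2,|\mathcal O|\}$ are integers, $\delta\in(0,1)$, and
$$D=\min\{H,z\},\qquad \iota=\log(14/\delta).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## 3 MAIN RESULTS

### 3.1 Offline Learning with Options Using Dataset $\mathcal D_1$

Define
$$\mathcal E(a,b)=H\sqrt{\frac{C(z\log a+\iota)}K}+\frac{CH(z\log b+D\iota)}K.$$

**Theorem 1 (Upper bounds).** *Let $C\ge2$ and let the collector be $C$-covering. Each of the following holds with probability at least $1-\delta$.*

*(a) The algorithm FLOW, which needs only the data, $H$ and $\delta$ and runs in polynomial time, attains $\mathrm{SubOpt}\lesssim\mathcal E(C,H)$.*

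*(b) An algorithm that is also given $z,O,C$ attains $\mathrm{SubOpt}\lesssim\mathcal E(\min\{O,C\},\min\{O,H\})$.*

*(c) If the collector is a fixed behavior policy, an algorithm given $z,O,C$ attains $\mathrm{SubOpt}\lesssim\mathcal E(\min\{O,C\},\min\{O,H,z\})$.*

Consider all MDPs with horizon $H$, at most $O$ options and $\overline Z^*\le z$, paired with fixed $C$-covering behavior policies. The numbers of states and actions are unrestricted. Let $K^*(\epsilon,\delta)$ be the least $K$ for which some algorithm attains $\mathrm{SubOpt}\le\epsilon$ with probability at least $1-\delta$ on every such instance.

**Theorem 2 (Lower bound).** *Let $C,O,z\ge2$, $H\ge6$, $0<\epsilon\le H/1600$ and $\delta\le1/32$. Then*
$$K^*(\epsilon,\delta)\gtrsim\frac{CH^2}{\epsilon^2}\Big(z\log\min\{O,C\}+\log\frac1\delta\Big)+\frac{CHz}{\epsilon}\log\min\{O,H,z\}.$$
*This holds even if the instances are required to satisfy $Z^*\le3$.*

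**Corollary 3.** *Under the conditions of Theorem 2,*
$$K^*(\epsilon,1/32)\asymp\frac{CH^2z}{\epsilon^2}\log\min\{O,C\}+\frac{CHz}{\epsilon}\log\min\{O,H,z\}.$$
*If also $\epsilon\le1$, then for every $\delta\le1/32$,*
$$K^*(\epsilon,\delta)\asymp\frac{CH^2}{\epsilon^2}\Big(z\log\min\{O,C\}+\log\frac1\delta\Big),$$
*and this second formula remains true when all $C$-covering collectors are allowed.*

*Proof.* Combine Theorems 1 and 2. For constant $\delta$, use $D\iota\lesssim z$. For $\epsilon\le1$, use $z\log H+D\iota\le(H/\epsilon)(z+\iota)$. ∎

Compared with the $\tilde O(CH^3Z^*\overline Z^*/\epsilon^2)$ episodes of PEVIO, the factor $Z^*$ disappears along with one factor of $H$. Theorem 2 shows that assuming a small $Z^*\ge3$ gives no further gain in the worst case.

FLOW attains the rates of Corollary 3 when $O\ge C$ and either $\min\{O,z\}\ge H$ or $\epsilon\le1$. Parts (b) and (c) of Theorem 1 otherwise rely on a search that takes time exponential in $z$. We do not determine the rate for $C<2$. For $\epsilon>1$, we do not claim that the term $D\iota$ is optimal as $\delta\to0$, or that $\min\{O,H\}$ is optimal in part (b).

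### 3.2 Offline Learning with Options Using Dataset $\mathcal D_2$

The dataset $\mathcal D_2$ lists the states, actions and rewards of $K$ episodes, and the learner knows the options. For a triple $\xi=(h,s,a)$, let $d^*(\xi)$ be its probability under $\mu^*$. Let $d^k(\xi)$ be its probability in episode $k$ given the earlier episodes. Here $C$-covering means that $\frac1K\sum_kd^k\ge d^*/C$ almost surely. Let $N$ bound the support size of $d^*$.

**Theorem 4.** *(a) For any $C$-covering collector, an exhaustive-search algorithm given $z,N,C,\delta$ attains, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}\lesssim H\sqrt{\frac{C(z\log O+\iota)}K}+\frac{CHN(\log N+\iota)}K.$$
*(b) Under the conditions of Theorem 2, and if $N\ge2z\log_2O+2H$, every algorithm needs $K\gtrsim CH^2z\log(O)/\epsilon^2$ episodes in the worst case, even for fixed behavior policies.*

Thus, for constant $\delta$ and $\epsilon\le Hz\log(O)/(N\log N)$, the lower bound in (b) is tight. When the respective concentrability is constant, $\mathcal D_2$ pays a factor $\log O$ in the leading term and $\mathcal D_1$ does not. This factor is polynomial when the option set is exponentially large.

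The coefficient $C_2^{\rm option}$ of [7] bounds $\theta^*(y)/d^\rho(\xi)$ for the triples $\xi$ reachable during cell $y$, where $d^\rho$ is the behavior occupancy. Summing over $y$ shows that we may take $C=\overline Z^*C_2^{\rm option}$. With $S$ states and $A$ actions, we have $\overline Z^*\le HS$ and may take $N=HSA$. Part (a) then gives
$$\tilde O\Big(\sqrt{C_2^{\rm option}H^3S\overline Z^*/K}+C_2^{\rm option}H^3S^2A/K\Big).$$
The corresponding factors in [7] are $H^4S^2AZ^*\overline Z^*$ and $H^5S^5AO$.

## 4 ALGORITHMS AND PROOF OF THEOREM 1

In this section we divide all rewards by $H$. Put $\tau(h,s)=(H+1-h)/H$ and $\tau(\bot)=0$. Every record satisfies $0\le u\le\tau(x)-\tau(x')$, so $u+V^\mu(x')\in[0,1]$. Define
$$Q^*(y)=\mathbb E_{P_y}[u+V^*(x')],\qquad g(x,o)=V^*(x)-Q^*(x,o),\qquad \Delta^\mu=V^*-V^\mu.$$
All three take values in $[0,1]$.

We use the following fact twice. If $\nu_1,\nu_2,\ldots\ge0$ is a finite adapted sequence with $\mathbb E[\sum_{l\ge j}\nu_l\mid\mathcal F_j]\le a$ for all $j$, then
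$$\mathbb E\Big(\sum_j\nu_j\Big)^2\le2\,\mathbb E\sum_j\nu_j\sum_{l\ge j}\nu_l\le2a\,\mathbb E\sum_j\nu_j.\tag{2}$$

### 4.1 Replaying the Optimal Policy

Give each cell $y$ an infinite *tape* of independent draws from $P_y$, with different tapes independent. Whenever the collector selects $y$, it reads the next unread entry. This does not change the law of the dataset, which contains the first $n(y)$ entries of tape $y$.

A *replay* generates episodes by reading the same tapes from their beginnings. If its choices depend only on the entries it has read and on independent randomness, each new entry is a fresh draw from $P_y$.

Replay $\mu^*$ for $m$ episodes on the infinite tapes. Let $f(y)$ be the number of entries read from tape $y$, and $U^*$ the total reward.

**Lemma 5.** *If $1\le m\le K/(eC)$, then with probability at least $1-2e^{-\iota}$,*
$$U^*\ge mV^*(x_0)-\sqrt{m\iota/2}\qquad\text{and}\qquad X:=\sum_y(f(y)-n(y))_+\le2z+2D\iota.$$

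*Proof.* The first claim is Hoeffding's inequality. For the second, let $\mathcal B\subseteq\mathcal Y^*$ consist of cells with a common timestep. An episode selects at most one of them, so
$$\mathbb Ee^{f(\mathcal B)-(e-1)m\theta^*(\mathcal B)}\le1,\qquad \mathbb Ee^{-n(\mathcal B)+(1-1/e)\sum_k\theta^k(\mathcal B)}\le1.$$
By (1), $(1-1/e)\sum_k\theta^k(\mathcal B)\ge(e-1)m\theta^*(\mathcal B)$. The Cauchy–Schwarz inequality gives
$$\mathbb Ee^{(f(\mathcal B)-n(\mathcal B))/2}\le1.\tag{3}$$

Let $\mathcal Y^*$ have $z_h$ cells at timestep $h$, and let $X_h$ be their contribution to $X$. Since $X_h=\max_{\mathcal B}(f(\mathcal B)-n(\mathcal B))$, we have $\mathbb Ee^{X_h/2}\le2^{z_h}$. Hölder's inequality over the $D'\le D$ timesteps with $z_h>0$ yields $\mathbb Ee^{X/(2D')}\le2^{z/D'}$. Markov's inequality finishes the proof. ∎

**Lemma 6.** *Choose integers $\ell(y)\ge0$ for $y\in\mathcal Y^*$, possibly depending on the tapes. Repeat the replay, but abort the first $\ell(y)$ episodes that arrive at the point of $y$. This replay reads at most $(f(y)-\ell(y))_+$ entries of tape $y$, and its total reward is at least $U^*-\sum_y\ell(y)$.*

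*Proof.* We use induction on the timestep. The entries read at earlier timesteps are among those read originally. Hence at most $f(y)$ episodes arrive at the point of $y$, and at most $(f(y)-\ell(y))_+$ of them read its tape.

The sum of $\tau(x)-\tau(x')$ over the entries read is $m$ in the original replay. It is at least $m-\sum_y\ell(y)$ in the new one, since every completed episode contributes $1$. So the omitted entries carry reward at most $\sum_y\ell(y)$. ∎

### 4.2 Flows

Assign a weight $w_i\in[0,1]$ to each record. We call $w$ an *$m$-flow* if its weights are nonincreasing along each tape and, at every point $x\ne\bot$,
$$\lambda(x):=m\,\mathbb I[x=x_0]+\sum_{i:x_i'=x}w_i-\sum_{i:x_i=x}w_i\ge0.$$
A replay of $m$ episodes that reads only logged entries defines a $0/1$-valued $m$-flow, in which $\lambda(x)$ counts the episodes aborted at $x$. For every function $\phi$ with $\phi(\bot)=0$,
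$$\sum_iw_i\big(\phi(x_i')-\phi(x_i)\big)=\sum_x\lambda(x)\phi(x)-m\phi(x_0).\tag{4}$$

Let $\bar w(y)=\max_{i:y_i=y}w_i$, with empty maxima equal to zero. The *reward*, *loss* and *size* of a flow are
$$U(w)=\sum_iw_iu_i,\qquad L(w)=\sum_iw_ig(y_i)+\sum_x\lambda(x)V^*(x),$$
$$\|w\|=\sum_y\bar w(y)+\sum_{x\ne\bot}\max_{i:x_i'=x}w_i.$$
The policy $\mu_w$ selects $o$ at $x$ with probability proportional to $\sum_{i:y_i=(x,o)}w_i$. It uses a default option where all these sums vanish.

The next lemma shows that high reward implies small loss. It produces the factor $\log C$, however many cells appear in the data.

**Lemma 7.** *Fix $1\le m\le K$, $q\ge1$ and $t>0$, and put $\kappa=q\log(4K/m)+t$. With probability at least $1-2e^{-t}$, every $m$-flow with $\sum_y\bar w(y)\le q$ satisfies*
$$L(w)\le mV^*(x_0)-U(w)+17(\sqrt{m\kappa}+\kappa).$$

*Proof.* Let $\eta=\min\{1,\sqrt{\kappa/m}\}$, $\eta'=\eta/(1+\eta)$ and $\varphi(v)=\log(1+\eta v)$. Define
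$$\zeta_i=\varphi(u_i+V^*(x_i'))-\varphi(Q^*(y_i)).$$
Given the past and $y_i$, the mean of $e^{\zeta_i}$ is one. The slope of $\varphi$ on $[0,1]$ lies in $[\eta',\eta]$, so
$$\zeta_i\ge\varphi(V^*(x_i'))-\varphi(V^*(x_i))+\eta'(u_i+g(y_i)).\tag{5}$$
Together with (4), this gives
$$\sum_iw_i\zeta_i\ge\eta'\big(U(w)+L(w)\big)-\eta mV^*(x_0).\tag{6}$$
It remains to bound the left side uniformly over flows.

*Step 1: the sum over the whole dataset.* Let $Y$ be the sum of $u_i+g(y_i)$ over one logged episode, and condition on the earlier episodes. The terms $u_i+V^*(x_i')-Q^*(y_i)$ are martingale differences, so $\mathbb EY=V^*(x_0)$. Given record $i$, the expected sum from $i$ onward is $g(y_i)+u_i+V^*(x_i')\le2$. Thus $\mathbb EY^2\le4$ by (2).

By (5), the sum of $\zeta_i$ over the episode is at least $\eta'Y-\eta V^*(x_0)$. Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$,
$$\mathbb E\,e^{-\eta'Y+\eta V^*(x_0)}\le e^{(\eta-\eta')V^*(x_0)+2\eta'^2}\le e^{3\eta^2}.$$
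Hence, with probability at least $1-e^{-t}$,
$$-\sum_i\zeta_i\le3K\eta^2+t.\tag{7}$$

*Step 2: the best prefix of each tape.* As records arrive, let $E_y$ be the running product of $e^{\zeta_i}$ over the records of cell $y$. Let $M_y\ge1$ be its running maximum, and put
$$F_y=\tfrac12\big(\sqrt{M_y}+E_y/\sqrt{M_y}\big).$$
Then $F_y\ge\sqrt{E_y}$ and $F_y\ge\frac12\sqrt{M_y}$. For fixed $M_y$, the expression is linear in $E_y$. Raising $M_y$ to a new maximum can only decrease it, by the AM–GM inequality. So $F_y$ is a supermartingale started at $1$.

Let $p=m/(2K)\le1/2$. Each record changes only one $F_y$, so $\prod_y(1-p+pF_y)$ is also a nonnegative supermartingale started at $1$. With probability at least $1-e^{-t}$, the final values satisfy
$$\sum_y\log(1-p+pF_y)\le t.\tag{8}$$

Put $R_y=\log M_y$ and $\Lambda=4\log(2/p)$. We claim that
$$\log(1-p+pF_y)-p\log F_y\ge\tfrac14(R_y-\Lambda)_+.$$
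The left side is nonnegative by concavity. If $R_y>\Lambda$, it is at least
$$\log p+(1-p)\log F_y\ge\log p+\tfrac12(R_y/2-\log2)\ge\tfrac14(R_y-\Lambda).$$
Sum the claim over $y$, and use (7), (8) and $\sum_y\log F_y\ge\frac12\sum_i\zeta_i$. This gives
$$\sum_y(R_y-\Lambda)_+\le4t+2p(3K\eta^2+t)\le5t+3m\eta^2.$$

*Step 3: conclusion.* The weights are nonincreasing along each tape, so summation by parts gives
$$\sum_iw_i\zeta_i\le\sum_y\bar w(y)R_y\le q\Lambda+\sum_y(R_y-\Lambda)_+\le5\kappa+3m\eta^2.$$
By (6), $U(w)+L(w)\le mV^*(x_0)+7\eta m+10\kappa/\eta$. Substituting $\eta$ proves the lemma. ∎

Small loss in turn implies a good policy, provided the flow has small size.

**Lemma 8.** *Fix $1\le q\le KH$ and $t>0$. With probability at least $1-e^{-t}$, every $m$-flow with $\|w\|\le q$ satisfies*
$$m\Delta^{\mu_w}(x_0)\le2L(w)+12q\log(3KH/q)+2t.$$

*Proof.* *Step 1: a family of martingales.* Let $\gamma=q/(KH)$ and $\mathcal G=\{1,1+\gamma,1+2\gamma,\ldots\}\cap[1,2]$, so $|\mathcal G|\le2/\gamma$. A *marking* leaves each position in $\{1,\ldots,KH\}$ blank or gives it a label in $\{\text{open},\text{closed}\}\times\mathcal G$. Let $|\pi|$ be the number of labels in a marking $\pi$.

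Given $\pi$, start with $G_\pi=1$, all cells closed, and a function $\tilde v$ equal to $2$ at $\bot$ and $1$ elsewhere. Process the records in order.

- If position $i$ is blank and $y_i$ is open, multiply $G_\pi$ by $\tilde v(x_i')/P_{y_i}\tilde v$.
- If position $i$ is labeled, set the status of $y_i$ according to the label. If $x_i'\neq\bot$, also set $\tilde v(x_i')$ to the label's value.

Each factor has conditional mean one, so $\mathbb EG_\pi=1$. Therefore
$$\mathbb E\sum_\pi(\gamma^2/4)^{|\pi|}G_\pi\le(1+\gamma)^{KH}\le e^q.$$
With probability at least $1-e^{-t}$, every marking satisfies $\log G_\pi\le q+t+|\pi|\log(4/\gamma^2)$. Assume this from now on.

*Step 2: a uniform inequality.* Let $v$ be any function with values in $[1,2]$ and $v(\bot)=2$. Let $I$ be a set of records consisting of a prefix of each tape. Write $\|I\|$ for the number of its cells plus the number of its destinations other than $\bot$.

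Label the first and last record of each nonempty prefix, and the first record of $I$ with each such destination. A label says "closed" at the last record of a prefix and "open" otherwise. Its value is $v(x_i')$ rounded down to $\mathcal G$. Then $|\pi|\le2\|I\|$, and $\tilde v\le v$ at all times.

The factors of $G_\pi$ come exactly from the unlabeled records of $I$, and at those records $v(x_i')\le e^\gamma\tilde v(x_i')$. Each labeled record has $v(x_i')/P_{y_i}v\le2$. Hence
$$\sum_{i\in I}\log\frac{v(x_i')}{P_{y_i}v}\le\log G_\pi+\gamma KH+|\pi|\log2\le2q+t+4\|I\|\log(3/\gamma).$$
Apply this to $I_s=\{i:w_i>s\}$ and integrate over $s\in[0,1]$. Since $\int_0^1\|I_s\|\,ds=\|w\|\le q$,
$$\sum_iw_i\log\frac{v(x_i')}{P_{y_i}v}\le6q\log(3/\gamma)+t.\tag{9}$$

*Step 3: conclusion.* Take $\Delta=\Delta^{\mu_w}$ and $v=2-\Delta$. The Bellman equation gives
$$\sum_o\mu_w(o|x)P_{x,o}v=v(x)+\sum_o\mu_w(o|x)g(x,o).$$
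By Jensen's inequality and $v\ge1$,
$$\sum_iw_i\log P_{y_i}v\le\sum_iw_i\big(\log v(x_i)+g(y_i)\big).$$
Apply (4) to $\phi=\log(v/2)$, which satisfies $-V^*\le-\Delta\le\phi\le-\Delta/2$. It follows that the left side of (9) is at least $m\Delta(x_0)/2-L(w)$. ∎

### 4.3 The FLOW Algorithm

For all powers of two $1\le q\le m\le K$, FLOW computes an $m$-flow $w_{m,q}$ that maximizes $U(w)$ subject to $\|w\|\le q$. With one auxiliary variable for each maximum in $\|w\|$, this is a linear program of size polynomial in $KH$. Put
$$\kappa_{m,q}=2q\log\frac{4K}m+\iota,\qquad \Gamma(m,q)=17\sqrt{\frac{\kappa_{m,q}}m}+\frac{18\kappa_{m,q}+6q\log(3KH/q)}m.$$
FLOW chooses the pair that maximizes $U(w_{m,q})/m-\Gamma(m,q)$ and outputs the policy of that flow.

*Proof of Theorem 1(a).* Apply Lemmas 7 and 8 to each pair, with $t=\iota+\log(Kq/m)\le\iota+q\log(4K/m)$. Since $\sum_{m,q}m/(Kq)\le4$, the total failure probability is at most $12e^{-\iota}$. Outside that event, every $w=w_{m,q}$ satisfies
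$$\Delta^{\mu_w}(x_0)\le2\big(V^*(x_0)-U(w)/m+\Gamma(m,q)\big).$$
The output minimizes the right side, so it suffices to evaluate one pair.

We may assume $K\ge100Cz$, since otherwise the claim is trivial. Let $m$ be the largest power of two not exceeding $K/(eC)$, and $q$ the smallest power of two that is at least $2z$. Then $q\le m$. Lemma 6 with $\ell=(f-n)_+$ gives an $m$-flow of size at most $2z$. By Lemma 5, its reward is at least $mV^*(x_0)-\sqrt{m\iota/2}-2z-2D\iota$.

Thus, with probability at least $1-14e^{-\iota}=1-\delta$,
$$\Delta^{\hat\mu}(x_0)\lesssim\sqrt{\frac{z\log C+\iota}m}+\frac{z\log C+z\log H+z\log(m/z)+D\iota}m.$$
Two terms can be dropped. First, $(z/m)\log(m/z)\le\sqrt{z/m}$. Second, $z\log(C)/m$ is either at most its square root or larger than $1$, in which case the claim is trivial. Using $m\asymp K/C$ and multiplying by $H$ proves (a). ∎

### 4.4 The SCRIPT Algorithm

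To replace $C$ and $H$ in the logarithms by smaller quantities, we search over replays with short descriptions. Each point has a *menu* of at most $J$ options, fixed independently of the tapes. Put
$$m=\lfloor K/(9C)\rfloor,\qquad b=\lceil4+4D\iota/z\rceil.$$

A *script* is a word in $\{0,1,\ldots,J\}^{2z}$. It defines a replay of $m$ episodes, in which no point initially has an assigned option.

- At an assigned point, the replay reads the next entry of the corresponding tape.
- At an unassigned point $x$, the episode is aborted. If the number of aborts at $x$ has just reached a multiple of $b$, the replay consumes the next letter, if one remains. A letter $j\ge1$ permanently assigns the $j$th menu option to $x$, if that option exists. The letter $0$ does nothing.

The policy of the script is its final assignment, extended by a default option. Define $U$ and $L$ from the entries read and the aborts, as for flows.

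A script is *admissible* if it reads only logged entries. The all-zero script is always admissible. SCRIPT outputs the policy of the admissible script with the largest $U$. A script never names a state, which is why the number of states does not enter the next bound.

**Lemma 9.** *Let $\chi=2z\log(J+1)+\iota$. With probability at least $1-2e^{-\iota}$, every script and its policy $\mu$ satisfy*
$$mV^\mu(x_0)\ge U-\sqrt{m\chi/2}\qquad\text{and}\qquad m\Delta^\mu(x_0)\le2L+4\chi.$$

*Proof.* Fix a script and run it on the infinite tapes. The assignment used in episode $k$ is determined by the earlier episodes. Let $U_k\in[0,1]$ and $L_k$ be that episode's reward and loss, and let $W_k$ be the conditional mean of $U_k$.

The final policy $\mu$ extends each earlier assignment, and rewards are nonnegative. Hence $W_k\le V^\mu(x_0)$ on every sample path. The Azuma–Hoeffding inequality gives the first claim with failure probability $e^{-\chi}$.

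By telescoping, the conditional mean of $L_k$ is $\Delta_k:=V^*(x_0)-W_k\ge\Delta^\mu(x_0)$. On arrival at any point $x$, the expected remaining loss is at most $V^*(x)\le1$. By (2), the conditional second moment of $L_k$ is at most $2\Delta_k$. The conditional mean of $e^{-L_k/2}$ is therefore at most $1-\Delta_k/4\le e^{-\Delta_k/4}$. So $\sum_k\Delta_k\le2L+4\chi$ except with probability $e^{-\chi}$.

A union bound over the $(J+1)^{2z}$ scripts finishes the proof. ∎

*Proof of Theorem 1(b) and (c).* Again assume $K\ge100Cz$. We use two kinds of menus.

- *Full menus.* Every menu is $\mathcal O$, and $J=O$. Put $s(y)=(f(y)-n(y))_+$.
- *Split menus, for a fixed behavior policy.* Take two independent batches of $\lfloor K/2\rfloor$ episodes. The menu at $x$ lists the options selected there in the first batch, so we may take $J=K$. Run SCRIPT on the second batch. Let $n'$ and $n$ be the counts in the two batches, and put $s(y)=(f(y)-\min\{n(y),n'(y)\})_+$.

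The proof of Lemma 5 uses no relation between $f$ and the counts, so it applies to both batches. In either case, with probability at least $1-3e^{-\iota}$, the bound on $U^*$ holds and $\sum_ys(y)\le bz$.

For $y\in\mathcal Y^*$, let $\ell(y)=b\max\{1,\lceil s(y)/b\rceil\}$. Then $\ell\ge s$ and $\sum_y\ell(y)\le2bz$. The replay in Lemma 6 reads only logged entries, and it never reads a cell whose option is missing from the menu.

This replay is realized by a script. At the point of $y$, write $0$ at aborts number $b,2b,\ldots,\ell(y)-b$. At abort number $\ell(y)$, write the menu index of the optimal option, or $0$ if it is missing. This takes at most $\sum_y\ell(y)/b\le2z$ letters, and we pad the word with zeros. The selected script therefore has
$$U\ge mV^*(x_0)-\sqrt{m\iota/2}-10z-8D\iota.$$

The first inequality of Lemma 9 now gives
$$\Delta^{\hat\mu}(x_0)\lesssim\sqrt{\frac{z\log(J+1)+\iota}m}+\frac{z+D\iota}m.\tag{10}$$
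The selected script uses at most $2z$ cells. The second inequality of Lemma 9, combined with Lemma 7 for $q=2z$ and $t=\iota$, gives
$$\Delta^{\hat\mu}(x_0)\lesssim\sqrt{\frac{z\log C+\iota}m}+\frac{z\log C+z\log(J+1)+D\iota}m.\tag{11}$$
The total failure probability is at most $7e^{-\iota}\le\delta$.

If $O\le C$, use full menus and (10). If $O>C$, let $B=\min\{O,H\}$ for part (b) and $B=\min\{O,H,z\}$ for part (c). There are three cases.

- If $B=O$, use full menus and (11).
- If $B=H$, use FLOW.
- If $B=z$ in part (c), use split menus and (11), with $\log(K+1)\lesssim\log C+\log z+\log(m/z)$.

Dropping the redundant terms as in part (a) proves both claims. ∎

## 5 PROOF OF THEOREM 2

We return to unnormalized rewards. Both constructions have $k\le O$ actions and $k$ options, and option $o$ always takes action $o$. Options terminate exactly on arrival at a designated *decision state*. There are two absorbing states, *good* and *bad*, which are not decision states. Only the good state pays rewards.

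Each instance hides indices $\sigma_1,\ldots,\sigma_d$ at decision states $1,\ldots,d$. We draw them independently and uniformly from $\{1,\ldots,k\}$.

**Lemma 10.** *Let $k\ge2$ and fix all hidden parameters except $\sigma_j$. Suppose that, for every value of $\sigma_j$, the law of the data is within KL divergence $\frac16\log k$ of one reference law. Then every learner satisfies $\mathbb E\,\hat\mu(\sigma_j|j)\le3/4$.*

*Proof.* This is Fano's argument. Draw a guess from $\hat\mu(\cdot|j)$. Under the reference law, it is correct with probability at most $1/k$. If its true success probability exceeded $3/4$, data processing would give $\mathrm{kl}(3/4,1/k)\le\frac16\log k$ for the Bernoulli divergence. This is false. For $k=2$ the left side exceeds $0.13$, and for $k\ge3$ it exceeds $\frac34\log k-0.57$. ∎

When the behavior policy is unchanged, the chain rule expresses the divergence between two data laws as the sum over cells of the expected count times the divergence of one record.

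### 5.1 The Term of Order $1/\epsilon^2$

Let $k=\min\{O,\lfloor C\rfloor\}$, $d=z-1$ and $\alpha=16\epsilon/H$. At the initial state, action $1$ leads to a uniformly random one of $d$ decision states. All other actions lead to bad. At decision state $j$, action $\sigma_j$ leads to good with probability $1/2+\alpha$, and every other action does so with probability $1/2$. Otherwise the next state is bad. Good pays $1$ per step from timestep $3$.

The behavior policy initially selects option $1$ with probability $k/C$ and option $2$ otherwise. It is uniform at the decision states. Each cell there has occupancy $1/(Cd)$, so (1) holds. Moreover, $\overline Z^*=z$ and $Z^*=2$. Every policy satisfies
$$\mathrm{SubOpt}(\hat\mu)\ge\frac{H\alpha}2W,\qquad W=\frac1d\sum_j\big(1-\hat\mu(\sigma_j|j)\big).$$

For the reference law, remove the advantage at state $j$. The divergence is at most $4K\alpha^2/(Cd)$. If $K\le Cd\log(k)/(24\alpha^2)$, Lemma 10 gives $\mathbb EW\ge1/4$. Hence $\Pr(W>1/8)\ge1/7>\delta$, and on this event $\mathrm{SubOpt}>\epsilon$. This proves
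$$K^*\gtrsim CH^2z\log\min\{O,C\}/\epsilon^2.$$

For the dependence on $\delta$, take $d=1$ and $k=2$. The two data laws have divergence at most $9K\alpha^2/C$. An $\epsilon$-optimal policy puts mass at least $7/8$ on $\sigma_1$, so it identifies the instance. The Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [11, Theorem 14.2] gives $4\delta\ge e^{-9K\alpha^2/C}$. Thus $K^*\gtrsim CH^2\log(1/\delta)/\epsilon^2$.

### 5.2 The Term of Order $1/\epsilon$

Let $B=\min\{O,H,z\}$. If $B<18$, this term is dominated by the previous one. Otherwise put
$$k=\lfloor B/6\rfloor\ge3,\qquad d=k\Big\lfloor\frac{z-1}{2k}\Big\rfloor\ge\frac{z-1}4,\qquad \alpha=\frac{768\epsilon}H\le\frac12.$$

**The MDP.** Arrange $d$ gadgets in $d/k$ chains of length $k$. The $i$th gadget of a chain has a *test* state at timestep $2i$. It also has one *safe* state and $2K$ *trap* states at timestep $2i+1$. All of these are decision states. To *move on* means to go to the next test state of the chain, or to good after the last gadget.

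- At test state $j$, action $\sigma_j$ leads to the safe state. Any other action leads to a uniformly random trap of the gadget with probability $\alpha$, and to the safe state otherwise.
- At a safe state, action $1$ leads to good and action $2$ moves on. The other actions lead to bad.
- Each trap has an independent uniform secret in $\{1,2\}$. The secret action moves on, and the others lead to bad.
- At the initial state, action $1$ leads to good with probability $11/12$. Otherwise it leads to a uniformly random test state, through waiting states at which no option terminates.
- At the initial state, action $2$ leads with probability $1/2$ to the first test state of a uniformly random chain, and to bad otherwise. The other actions lead to bad.

Good pays $1$ per step from timestep $2k+2$. The largest possible return is $V=H-2k-1\ge H/2$. It is attained by the policy $\mu^*$ that selects option $1$ initially, $\sigma_j$ at test state $j$, option $1$ at safe states, and the secret at traps. This policy never reaches a trap, so $\overline Z^*=2d+1\le z$ and $Z^*\le3$. Its test and safe cells have occupancy $1/(12d)$.

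**The behavior policy.** Initially, it selects options $1$ and $2$ with probability $1/C$ each, and option $3$ otherwise. It is uniform at test states and selects the secret at traps. At safe states, it selects option $1$ with probability $1/k$ and option $2$ otherwise.

Each gadget is passed with probability at least $1-1/k$, and $(1-1/k)^{k-1}\ge1/e$. So each test state is reached with probability between $k/(2eCd)$ and $k/(Cd)$. Each test cell has occupancy between $1/(2eCd)$ and $1/(Cd)$. Option $1$ at each safe state has occupancy at least $1/(4eCd)$. Since $4e<12$, condition (1) holds.

**The indices are hard to identify.** For the reference law, let action $\sigma_j$ at test state $j$ behave like the other actions. The behavior policy does not depend on $\sigma_j$, so the divergence is at most
$$\frac K{Cd}\log\frac1{1-\alpha}\le\frac{2K\alpha}{Cd}.$$
If $K\le Cd\log(k)/(12\alpha)$, Lemma 10 gives $\mathbb E[1-\hat\mu(\sigma_j|j)]\ge1/4$ for every $j$.

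**Mistakes are costly.** Let $\psi_j$ be the probability that $\hat\mu$ misses the secret at a uniformly random trap of gadget $j$. Put
$$W=\frac1d\sum_j\big(1-\hat\mu(\sigma_j|j)\big)\psi_j\in[0,1].$$
Selecting option $1$ initially loses at least $V\alpha W/12$, and any other initial option loses at least $V/2$. Hence $\mathrm{SubOpt}\ge H\alpha W/24$.

The data visit at most $K$ of the $2K$ traps in a gadget. Given the data, the indices $\sigma$ and the learner's randomness, the unvisited secrets are still uniform. The conditional mean of $\psi_j$ is therefore at least $1/4$, and so $\mathbb EW\ge1/16$. It follows that $\Pr(W>1/32)\ge1/31>\delta$, and on this event $\mathrm{SubOpt}>\epsilon$.

Since $\log k\ge\frac14\log B$, we obtain $K^*\gtrsim CHz\log(B)/\epsilon$. The largest of the three lower bounds is at least a third of their sum, which proves Theorem 2. ∎

## 6 PROOF OF THEOREM 4

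*Part (a).* Divide rewards by $H$ and attach a tape to each triple $\xi$. We may assume $K\ge100Cz$. Put $m=\lfloor K/(eC)\rfloor$ and $b=\lceil2\log N+2\iota\rceil$.

A script is now a word in $\mathcal O^z$. Its replay simulates the options one action at a time, using independent internal randomness that is shared by all scripts. An episode is aborted in two situations.

- An option must be selected at an unassigned point. The next letter, if one remains, is then assigned to that point.
- The episode makes one of the first $b$ attempts to read some tape. No entry is then read.

The algorithm outputs the policy of the admissible script with the largest total reward, or any policy if no script is admissible.

Aborts only reduce reward, so the first argument of Lemma 9 applies. With probability at least $1-e^{-\iota}$, every script satisfies
$$mV^\mu(x_0)\ge U-\sqrt{m(z\log O+\iota)/2}.$$

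Consider the replay that always assigns the option of $\mu^*$. It makes at most $z$ assignments, so it coincides with the replay of some script. It aborts at most $z+bN$ episodes. Completing these with independent draws yields $m$ independent episodes of $\mu^*$. Let $f(\xi)$ be their visit counts.

The replay reads at most $(f(\xi)-b)_+$ entries of tape $\xi$. The proof of (3) applies to $\mathcal B=\{\xi\}$ and gives $\Pr(f(\xi)-n(\xi)>b)\le e^{-\iota}/N$. So the script is admissible with probability at least $1-e^{-\iota}$. By Hoeffding's inequality, with probability at least $1-e^{-\iota}$ its reward is at least
$$mV^*(x_0)-\sqrt{m\iota/2}-z-bN.$$
Combining the three events, and using $z/m\le\sqrt{z/m}$, proves (a).

*Part (b).* Let $d=z-1$, $p=\lfloor\log_2O\rfloor$ and $\alpha=16\epsilon/H$, and use two actions. Initially, action $1$ leads to a uniformly random one of $d$ decision states, and action $2$ leads to bad. Each decision state leads uniformly to one of its own $p$ *inner* states, at which no option terminates.

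Each inner state behaves like a decision state of Section 5.1 with $k=2$, and has its own hidden index. Good pays $1$ per step from timestep $4$, so its total payment is $H-3\ge H/2$.

The options are the $2^p\le O$ vectors $o\in\{1,2\}^p$. Option $o$ takes action $o_i$ at the $i$th inner state of any decision state, and action $1$ elsewhere. Thus $\overline Z^*=z$, and $d^*$ has support size at most $z(1+p)+2H\le N$.

The behavior policy initially takes action $1$ with probability $2/C$. It is uniform at inner states and takes action $1$ elsewhere. Each inner state-action pair has occupancy $1/(Cdp)$. At all other triples, the ratio of $d^*$ to the behavior occupancy is at most $\frac C2\cdot\frac{1+2\alpha}{1+\alpha}\le C$. So the behavior policy is $C$-covering.

Every hierarchical policy induces an action distribution at each inner state. The argument of Section 5.1 applies to these distributions, with $dp$ states and $k=2$. It gives $K\gtrsim Cdp/\alpha^2\asymp CH^2z\log(O)/\epsilon^2$. ∎

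## REFERENCES

[1] Emma Brunskill and Lihong Li. 2014. PAC-inspired Option Discovery in Lifelong Reinforcement Learning. In *ICML*.

[2] A. Philip Dawid, Steven de Rooij, Glenn Shafer, Alexander Shen, Nikolai Vereshchagin, and Vladimir Vovk. 2011. Insuring against Loss of Evidence in Game-Theoretic Probability. *Statistics & Probability Letters* 81.

[3] Persi Diaconis and William Fulton. 1991. A Growth Model, a Game, an Algebra, Lagrange Inversion, and Characteristic Classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49.

[4] Raphael Fonteneau, Susan A. Murphy, Louis Wehenkel, and Damien Ernst. 2013. Batch Mode Reinforcement Learning Based on the Synthesis of Artificial Trajectories. *Annals of Operations Research* 208.

[5] Ronan Fruit and Alessandro Lazaric. 2017. Exploration-Exploitation in MDPs with Options. In *AISTATS*.

[6] Ronan Fruit, Matteo Pirotta, Alessandro Lazaric, and Emma Brunskill. 2017. Regret Minimization in MDPs with Options without Prior Knowledge. In *NeurIPS*.

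[7] Xiaoyan Hu and Ho-fung Leung. 2023. Provably Efficient Offline RL with Options: Extended Abstract. In *AAMAS*.

[8] Xiaoyan Hu and Ho-fung Leung. 2023. Provably (More) Sample-Efficient Offline RL with Options. In *NeurIPS*.

[9] Ying Jin, Zhuoran Yang, and Zhaoran Wang. 2021. Is Pessimism Provably Efficient for Offline RL? In *ICML*.

[10] Michael Kearns, Yishay Mansour, and Andrew Y. Ng. 1999. Approximate Planning in Large POMDPs via Reusable Trajectories. In *NeurIPS*.

[11] Tor Lattimore and Csaba Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

[12] Gen Li, Laixi Shi, Yuxin Chen, Yuejie Chi, and Yuting Wei. 2024. Settling the Sample Complexity of Model-Based Offline Reinforcement Learning. *Annals of Statistics* 52.

[13] Nick Littlestone and Manfred K. Warmuth. 1986. *Relating Data Compression and Learnability*. Technical report, University of California, Santa Cruz.

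[14] László Lovász. 1983. Submodular Functions and Convexity. In *Mathematical Programming: The State of the Art*. Springer.

[15] Sunil Madhow, Dan Qiao, Ming Yin, and Yu-Xiang Wang. 2023. Offline Policy Evaluation for Reinforcement Learning with Adaptively Collected Data. arXiv:2306.14063.

[16] Travis Mandel, Yun-En Liu, Emma Brunskill, and Zoran Popović. 2016. Offline Evaluation of Online Reinforcement Learning Algorithms. In *AAAI*.

[17] Asuman Ozdaglar, Sarath Pattathil, Jiawei Zhang, and Kaiqing Zhang. 2022. Offline Reinforcement Learning via Linear-Programming with Error-Bound Induced Constraints. arXiv:2212.13861.

[18] Paria Rashidinejad, Banghua Zhu, Cong Ma, Jiantao Jiao, and Stuart Russell. 2021. Bridging Offline Reinforcement Learning and Imitation Learning: A Tale of Pessimism. In *NeurIPS*.

[19] Richard S. Sutton, Doina Precup, and Satinder Singh. 1999. Between MDPs and Semi-MDPs: A Framework for Temporal Abstraction in Reinforcement Learning. *Artificial Intelligence* 112.

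[20] Tengyang Xie, Nan Jiang, Huan Wang, Caiming Xiong, and Yu Bai. 2021. Policy Finetuning: Bridging Sample-Efficient Offline and Online Reinforcement Learning. In *NeurIPS*.

[21] Wenhao Zhan, Baihe Huang, Audrey Huang, Nan Jiang, and Jason D. Lee. 2022. Offline Reinforcement Learning with Realizability and Single-Policy Concentrability. In *COLT*.
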